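# Strong Duality for the Risk-constrained Linear Quadratic Regulator by Mixing Two Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk-constrained linear quadratic regulator is a non-convex problem in the gain pair $(K,l)$ of an affine feedback $u=-Kx+l$. Zhao and You proved that it nevertheless has no duality gap under Slater's condition. In this work, we give an elementary proof of their theorem. We toss a coin between the steady states of two policies and regress the input on the state. The resulting policy is stabilizing, and its cost and risk do not exceed those of the mixture. An optimal multiplier can then be written down as an infimum of slopes. The proof uses no Riccati equation, policy gradient, semidefinite program or duality theorem. Finally, we show that the same regression yields an optimal policy and recovers the gradient dominance of the Lagrangian.

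## 1. Introduction

The linear quadratic regulator (LQR) minimizes an average cost and may therefore respond poorly to rare, large disturbances. Tsiamis et al. (2020) addressed this by constraining the predictive variance of the state penalty. Over an infinite horizon the optimal controller is an affine feedback (Zhao et al., 2021a), which can be sought by primal-dual policy optimization (Zhao and You, 2021; Zhao et al., 2021b). These methods solve the dual of a non-convex problem. They are justified by the main theorem of Zhao and You (2021, Section 3.4), which states that the duality gap is zero.

The established proof tracks the minimizer $X^*(\mu)$ of the Lagrangian as the multiplier $\mu$ varies. Building on Fazel et al. (2018), Zhao and You (2021) compute the value function, the policy gradient and the advantage function. They derive gradient dominance, identify $X^*(\mu)$ through a Riccati equation, and obtain complementary slackness from continuity and monotonicity in $\mu$. Tsiamis et al. (2020) and Talebi and Li (2025) also track the minimizer for related risk constraints, and Zhao and You (2024) give a constructive proof for several LQR cost constraints.

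A second line of work convexifies the problem. Convexity in multi-objective linear quadratic control is classical (Khargonekar and Rotea, 1991). Quadratically constrained problems can be written as semidefinite programs in the moments of the state and input (Gattami, 2010, 2014; Kamgarpour and Summers, 2016; Gramlich et al., 2024). This offers another route to the theorem: establish equivalence with the program, remove the randomization from the recovered controller, and invoke convex duality. For Markov decision processes, mixtures of occupation measures play the same role (Altman, 1999; Paternain et al., 2019).

In this paper, we keep a single inequality from the second line of work and apply it to two policies at a time. That inequality, Lemma 1, is not a new idea. Its zero-mean form appears in Gattami (2014) and Cohen et al. (2018), and Gramlich et al. (2024) use the affine regression. The choice of a multiplier as an extremal slope is also classical, being the one-dimensional step of the Hahn–Banach theorem. Our contribution is to reduce the theorem to these two short steps, both of which we prove in full.

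The reduction has three benefits. Firstly, the zero gap is obtained without solving any optimal control problem, and it needs neither observability nor a definite input penalty. Secondly, under the original assumptions, the same lemma supplies an optimal policy-multiplier pair. Thirdly, gradient dominance becomes a short by-product instead of a prerequisite. We do not revisit the convergence analysis of the learning algorithms.

## 2. Problem Formulation

We work in the setting of Zhao and You (2021). The system is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$

The noises $w_t$ are i.i.d. with finite fourth moments, and are independent of the square-integrable initial state. They have mean $\bar w$ and covariance $W\succ0$. The penalty matrices $Q$ and $R$ are positive semidefinite. The original theorem also assumes the following, which we invoke only where stated.

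**Assumption 1.** $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is observable.

Let $\delta=w_0-\bar w$ and $M_3=\mathbb E[\delta\delta^\top Q\delta]$. The stage cost and the stage risk are

$$c(x,u)=x^\top Qx+u^\top Ru,\qquad r(x,u)=4x^\top QWQx+4x^\top QM_3 .$$

Both are *convex quadratics*, that is, convex polynomials of degree at most two.

A policy $X=[K\ \ l]$ applies $u_t=-Kx_t+l$. Let $\mathcal S$ be the set of policies for which $A-BK$ is stable, i.e., has spectral radius less than one. Define

$$J(X)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}c(x_t,u_t),\qquad J_c(X)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}r(x_t,u_t).$$

Given a tolerance $\bar\rho$, the risk-constrained LQR is

$$P^*=\inf\{J(X):\ X\in\mathcal S,\ J_c(X)\le\bar\rho\}.\tag{1}$$

Its Lagrangian and dual function are

$$\mathcal L(X,\mu)=J(X)+\mu\,(J_c(X)-\bar\rho),\qquad D(\mu)=\inf_{X\in\mathcal S}\mathcal L(X,\mu),\qquad\mu\ge0 .$$

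*Slater's condition* requires that $J_c(X)<\bar\rho$ for some $X\in\mathcal S$.

## 3. Duality for the Risk-constrained LQR

In this section, we first express the costs through the steady state. We then show that any mixture of steady states is dominated by a single policy, from which strong duality follows. The proofs are in Appendices A–C.

### 3.1 Steady State of a Policy

For $X\in\mathcal S$ and $F=A-BK$, define the steady state

$$x_X=\sum_{k\ge0}F^k(Bl+w_k),\qquad z_X=(x_X,\,-Kx_X+l).$$

The mean and covariance of $x_X$ are

$$\mathbb Ex_X=(I-F)^{-1}(Bl+\bar w),\qquad \Sigma_K=\sum_{k\ge0}F^kW(F^k)^\top.\tag{2}$$

These are the limits of the mean and covariance of $x_t$. Hence

$$J(X)=\mathbb E\,c(z_X),\qquad J_c(X)=\mathbb E\,r(z_X).\tag{3}$$

Let $w$ be a copy of the noise, independent of a square-integrable random pair $z=(x,u)$. We call $z$ *balanced* if $Ax+Bu+w$ and $x$ have the same first and second moments.

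Every $z_X$ is balanced, since $Fx_X+Bl+w$ has the law of $x_X$. Moreover, the condition is linear in the law of $z$. Thus, choosing between two balanced pairs by an independent coin toss gives a balanced pair.

### 3.2 Properties of Balanced Pairs

In a balanced pair, the input need not be a function of the state. Replacing it by its best affine predictor can only lower a convex quadratic cost.

**Lemma 1 (Regression).** *Let $z=(x,u)$ be balanced, and let $-Kx+l$ be the least-squares affine predictor of $u$ from $x$. Then $X=[K\ \ l]$ belongs to $\mathcal S$, and*

$$\mathbb E\,q(z_X)\le\mathbb E\,q(z)\quad\text{for every convex quadratic }q .$$

The zero gap needs nothing more. To show that the primal optimum is attained, we also apply Lemma 1 to a limit of steady states.

**Lemma 2 (Limits).** *Under Assumption 1, there is a constant $\kappa$ such that $\mathbb E\|z_X\|^2\le\kappa(1+J(X))$ on $\mathcal S$. Consequently, for any sequence in $\mathcal S$ on which $J$ is bounded, there are a subsequence $\{X_j\}$ and a policy $X\in\mathcal S$ such that*

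$$\mathbb E\,q(z_X)\le\lim_{j\to\infty}\mathbb E\,q(z_{X_j})\quad\text{for every convex quadratic }q .$$

### 3.3 Strong Duality

Part (a) below is the theorem of Zhao and You (2021), without Assumption 1. Part (b) is the saddle-point property that their proof also provides.

**Theorem 3.** *Suppose that Slater's condition holds, and define*

$$\mu^*=\inf\left\{\frac{J(Y)-P^*}{\bar\rho-J_c(Y)}:\ Y\in\mathcal S,\ J_c(Y)<\bar\rho\right\}.\tag{4}$$

*(a) We have $0\le\mu^*<\infty$ and $D(\mu^*)=\max_{\mu\ge0}D(\mu)=P^*$.*

*(b) Under Assumption 1, problem (1) has an optimal policy $X^*$. It minimizes $\mathcal L(\cdot,\mu^*)$ over $\mathcal S$ and satisfies $\mu^*(J_c(X^*)-\bar\rho)=0$.*

The multiplier (4) is the lowest price, per unit of risk, at which one can buy slack in the constraint. If an infeasible policy saved cost at a higher rate, we could mix it with a strictly feasible one and obtain a feasible policy of cost below $P^*$.

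The argument never refers to $X^*(\mu)$, so the existence, form and continuity of that minimizer need not be established. The convexity of the moment program is used only along one segment, and formula (4) replaces its duality theorem.

## 4. Further Consequences of the Regression

The results in this section are not used for Theorem 3. They are proved in Appendix D.

### 4.1 Properties of the Lagrangian Function

Let $\xi_X=(x_X,-1)$ and $\Phi_X=\mathbb E[\xi_X\xi_X^\top]$. Letting the probability of one side of the coin tend to zero recovers the uniqueness and gradient dominance results of Zhao and You (2021, Section 3.3), with their constant. For the standard LQR, gradient dominance was derived from hidden convexity by Watanabe and Zheng (2025).

**Proposition 4 (Gradient dominance).** *Under Assumption 1, for each $\mu\ge0$ the function $\mathcal L(\cdot,\mu)$ has exactly one critical point $X^*(\mu)$ in $\mathcal S$, and this point is its unique global minimizer. For all $X\in\mathcal S$,*

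$$\mathcal L(X,\mu)-D(\mu)\le\frac{\|\Phi_{X^*(\mu)}\|}{4\sigma_{\min}(R)\,\sigma_{\min}(\Phi_X)^2}\,\|\nabla\mathcal L(X,\mu)\|_F^2 .$$

*Moreover, $\sigma_{\min}(\Phi_X)$ is bounded away from zero on each sublevel set of $\mathcal L(\cdot,\mu)$.*

In particular, the optimal policy in Theorem 3 is unique and equals $X^*(\mu^*)$.

### 4.2 Singular Noise and Multiple Constraints

The condition $W\succ0$ fails when the disturbance enters through fewer channels than there are states. This happens in the simulation example of Zhao and You (2021). The theorem remains true in that case.

**Proposition 5.** *Theorem 3 holds for every $W\succeq0$.*

With several constraints, a separating hyperplane takes the place of the slope (4).

**Proposition 6.** *Replace the constraint in (1) by $\mathbb E\,r_i(z_X)\le\bar\rho_i$ for $i=1,\dots,p$, where the $r_i$ are convex quadratics. If some $X\in\mathcal S$ satisfies all the constraints strictly, then the duality gap is zero and the dual optimum is attained. Under Assumption 1, the primal optimum is also attained.*

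## 5. Conclusion

In this paper, we have derived strong duality for the risk-constrained LQR from one regression inequality and a comparison of two slopes. The same inequality gives an optimal policy and the gradient dominance of the Lagrangian.

The argument relies on the regression gain being admissible. It therefore does not cover output feedback or gains with a prescribed sparsity pattern.

## Appendix A. Proof of Lemma 1

Write $u=-Kx+l+e$. By least squares, the residual $e$ has mean zero and is uncorrelated with $x$. Let $F=A-BK$ and $\Sigma=\operatorname{Cov}(x)$. Since

$$Ax+Bu+w=Fx+Bl+Be+w$$

and $x,e,w$ are pairwise uncorrelated, balance gives

$$\mathbb Ex=F\,\mathbb Ex+Bl+\bar w,\qquad \Sigma\succeq W+F\Sigma F^\top .$$

Iterating the inequality yields

$$\Sigma\succeq\sum_{k=0}^{N}F^kW(F^k)^\top\quad\text{for all }N.\tag{5}$$

As $W\succ0$, this forces $F^k\to0$, so $X\in\mathcal S$. By (2), we now have $\mathbb Ez_X=\mathbb Ez$ and $\Sigma_K\preceq\Sigma$. Therefore

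$$\operatorname{Cov}(z)-\operatorname{Cov}(z_X)=\begin{bmatrix}I\\-K\end{bmatrix}(\Sigma-\Sigma_K)\begin{bmatrix}I\\-K\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&\operatorname{Cov}(e)\end{bmatrix}\succeq0.\tag{6}$$

A quadratic $q$ with Hessian $2H\succeq0$ satisfies $\mathbb Eq(z)=q(\mathbb Ez)+\operatorname{tr}(H\operatorname{Cov}(z))$, and likewise for $z_X$. The claim follows. ∎

## Appendix B. Proof of Lemma 2

Run a policy $X\in\mathcal S$ from an initial state $x_0$ that has the law of $x_X$. Then $\mathbb E\,c(x_t,u_t)=J(X)$ for all $t$. For $k=0,\dots,n-1$,

$$Q^{1/2}A^kx_0=Q^{1/2}x_k-\sum_{i<k}Q^{1/2}A^{k-1-i}(Bu_i+w_i).$$

Since $R\succ0$, each right-hand side has second moment at most $\kappa'(1+J(X))$, where $\kappa'$ does not depend on $X$. By observability, $x_0$ is a fixed linear function of the $n$ left-hand sides. Together with $\mathbb E\|u_0\|^2\le J(X)/\sigma_{\min}(R)$, this proves the bound.

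If $J$ is bounded on a sequence, the means and covariances of $z_{X_j}$ thus converge along a subsequence. Let $z$ be a random vector with the limiting mean and covariance, for example a Gaussian one. Balance is a system of linear equations in the first two moments, so $z$ is balanced. Also, $\mathbb Eq(z)=\lim_j\mathbb Eq(z_{X_j})$ for every quadratic $q$. Now apply Lemma 1 to $z$. ∎

## Appendix C. Proof of Theorem 3

**(a)** The value $P^*$ is finite because $J\ge0$ and (1) is feasible. Put $f=J-P^*$ and $g=J_c-\bar\rho$, so that $f\ge0$ wherever $g\le0$. By Slater's condition,

$$\mu^*=\inf_{g(Y)<0}\frac{f(Y)}{|g(Y)|}\in[0,\infty).$$

We claim that $f(X)+\mu^*g(X)\ge0$ for all $X\in\mathcal S$. If $g(X)\le0$, this follows from the definitions of $P^*$ and $\mu^*$.

Suppose that $g(X)>0$, and take any $Y\in\mathcal S$ with $g(Y)<0$. Choose between $z_X$ and $z_Y$ by a coin toss, with probabilities proportional to $|g(Y)|$ and $g(X)$, respectively. The resulting pair is balanced, and by (3) its expected risk is exactly $\bar\rho$. Lemma 1 turns it into a feasible policy of no greater cost. Its expected cost is therefore at least $P^*$, that is,

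$$|g(Y)|\,f(X)+g(X)\,f(Y)\ge0 .$$

Dividing by $|g(Y)|$ and taking the infimum over $Y$ proves the claim.

The claim says that $D(\mu^*)\ge P^*$. Conversely, $D(\mu)\le P^*$ for every $\mu\ge0$, because $\mathcal L(X,\mu)\le J(X)$ for every feasible $X$.

**(b)** Apply Lemma 2, with $q=c$ and $q=r$, to a minimizing sequence of (1). This gives a feasible $X^*$ with $J(X^*)=P^*$. By (a),

$$P^*=D(\mu^*)\le\mathcal L(X^*,\mu^*)=P^*+\mu^*g(X^*)\le P^* .$$

Equality holds throughout, which proves both remaining assertions. ∎

## Appendix D. Proofs in Section 4

### D.1 Proof of Proposition 4

Fix $\mu$ and omit it from $\mathcal L$. The moments in (2) solve nonsingular linear systems whose coefficients are polynomial in $X$, so $\mathcal L$ is smooth on the open set $\mathcal S$.

The stage risk is bounded below, since

$$r(x,u)=\|2W^{1/2}Qx+W^{-1/2}M_3\|^2-M_3^\top W^{-1}M_3 .$$

Hence $J$ is bounded on each sublevel set of $\mathcal L$. By Lemma 2, $\mathcal L$ has a minimizer, which is necessarily a critical point, and $\Phi_X$ is bounded on each sublevel set. Since $\det\Phi_X=\det\Sigma_K\ge\det W>0$, it follows that $\sigma_{\min}(\Phi_X)$ is bounded away from zero there.

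Take $X,Y\in\mathcal S$ and let $\Delta=Y-X$. Choose $z_Y$ with probability $\theta$ and $z_X$ otherwise. Put $\Phi_\theta=(1-\theta)\Phi_X+\theta\Phi_Y$. The two inputs are $-Y\xi_Y$ and $-X\xi_X$, so the normal equations give the regression policy

$$X_\theta=\big((1-\theta)X\Phi_X+\theta Y\Phi_Y\big)\Phi_\theta^{-1}=X+\theta\,\Delta\Phi_Y\Phi_\theta^{-1}.$$

Keeping the residual term in (6), with $q=c+\mu(r-\bar\rho)$, we obtain

$$\mathcal L(X_\theta)+\mathbb E[e^\top Re]\le(1-\theta)\mathcal L(X)+\theta\mathcal L(Y).$$

When $z_Y$ is chosen, $e=(X_\theta-Y)\xi_Y$. Hence

$$\mathbb E[e^\top Re]\ge\theta\,\sigma_{\min}(R)\,\|(X_\theta-Y)\Phi_Y^{1/2}\|_F^2 .$$

Substitute this bound, subtract $\mathcal L(X)$, divide by $\theta$ and let $\theta\downarrow0$. With the Frobenius inner product, the result is

$$\mathcal L(Y)-\mathcal L(X)\ge\big\langle\nabla\mathcal L(X)\Phi_X^{-1}\Phi_Y^{1/2},\ \Delta\Phi_Y^{1/2}\big\rangle+\sigma_{\min}(R)\,\|\Delta\Phi_Y^{1/2}\|_F^2 .\tag{7}$$

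If $\nabla\mathcal L(X)=0$, then (7) gives $\mathcal L(Y)>\mathcal L(X)$ for all $Y\ne X$. This proves uniqueness. For a general $X$, completing the square in (7) gives

$$\mathcal L(X)-\mathcal L(Y)\le\frac{\|\nabla\mathcal L(X)\Phi_X^{-1}\Phi_Y^{1/2}\|_F^2}{4\sigma_{\min}(R)} .$$

Taking $Y=X^*(\mu)$ completes the proof. ∎

### D.2 Proof of Proposition 5

Appendices B and C use $W\succ0$ only through Lemma 1. It thus suffices to find, for each balanced $z=(x,u)$, some $X\in\mathcal S$ with $\mathbb Ez_X=\mathbb Ez$ and $\operatorname{Cov}(z_X)\preceq\operatorname{Cov}(z)$. Note that $(A,B)$ is stabilizable by Slater's condition.

Let $K_0$ be any least-squares gain and $F_0=A-BK_0$. Inequality (5) still holds for $F_0$. Hence the range of $W$ lies in the $F_0$-invariant subspace $\mathcal V=\{v:F_0^kv\to0\}$. In a basis that begins with a basis of $\mathcal V$,

$$F_0=\begin{bmatrix}F_{11}&F_{12}\\0&F_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},$$

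where $F_{11}$ is stable. The pair $(F_{22},B_2)$ is stabilizable, being a quotient of the stabilizable pair $(F_0,B)$. Choose $K_2$ such that $F_{22}-B_2K_2$ is stable, and set

$$K=K_0+[\,0\ \ K_2\,],\qquad l=\mathbb Eu+K\,\mathbb Ex .$$

Then $X=[K\ \ l]\in\mathcal S$, and balance gives $\mathbb Ez_X=\mathbb Ez$.

The gains $K$ and $K_0$ agree on $\mathcal V$. Therefore $\Sigma_K=\sum_kF_0^kW(F_0^k)^\top\preceq\operatorname{Cov}(x)$, and the range of $\Sigma_K$ lies in $\mathcal V$. It follows, as in (6), that

$$\operatorname{Cov}(z_X)=\begin{bmatrix}I\\-K_0\end{bmatrix}\Sigma_K\begin{bmatrix}I\\-K_0\end{bmatrix}^\top\preceq\operatorname{Cov}(z).\qquad∎$$

### D.3 Proof of Proposition 6

Let $P^*$ be the new primal value. Put $g_0=J-P^*$ and $g_i(X)=\mathbb E\,r_i(z_X)-\bar\rho_i$. By a coin toss and Lemma 1, the set

$$\mathcal C=\{y\in\mathbb R^{p+1}:\ \text{some }X\in\mathcal S\text{ has }g_i(X)\le y_i\text{ for }i=0,\dots,p\}$$

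is convex. By the definition of $P^*$, it is disjoint from the open negative orthant. Separating these two convex sets gives a nonzero $\lambda\ge0$ with $\sum_{i=0}^p\lambda_ig_i\ge0$ on $\mathcal S$.

Strict feasibility forces $\lambda_0>0$. The multipliers $\lambda_i/\lambda_0$ then have dual value at least $P^*$, and weak duality gives equality. Under Assumption 1, Lemma 2 applied to a minimizing sequence gives an optimal policy. ∎
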